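\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lte}{L_{2\mathrm{e}}}
\newcommand{\SRGe}{\operatorname{SRG}_{\mathrm{e}}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\smin}{\underline{\sigma}}

\title{A Short Proof of the Annulus Formula for the Hard Scaled Relative Graph of Square Rational LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hard \emph{Scaled Relative Graph} (SRG) records the gain and phase of a system over all finite time horizons. For a square \emph{Linear Time-Invariant} (LTI) system with a real rational transfer function, Krebbekx, Baron-Prada, T\'oth and Das expressed its closure as an intersection of annuli with explicit radii. We give a short, self-contained proof of this formula, with the annuli taken closed. One test signal identifies both radii, and a delay followed by an explicit path gives the convexity needed for exactness. The proof works directly with real signals and uses no hyperbolic geometry, coprime factorization or limits of sets. Unstable poles and integrators are allowed, and so are improper systems when driven by smooth inputs.
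\end{abstract}

\section{Introduction}

The \emph{Scaled Relative Graph} (SRG)~\cite{ryu} assigns a subset of the complex plane to an operator. It was brought into feedback analysis in~\cite{chaffey}, where it plays the part of a Nyquist diagram for nonlinear systems. The \emph{hard} SRG of~\cite{chen} is formed from truncated signals, so it remains informative when a loop contains unstable \emph{Linear Time-Invariant} (LTI) components. To use it, one must be able to compute it for such components.

The SRG of a bounded linear operator was related to the numerical range in~\cite{pates}, which also describes its closure by annuli centered on the real axis. Bounds on the hard SRG were obtained from dissipativity in~\cite{degroot}. An exact formula for square rational LTI systems is the main theorem of~\cite{krebbekx}. An equivalent description follows from the results of Nauta and Pates~\cite{nauta}, which also cover irrational transfer functions. Later work has treated discrete time~\cite{nautaDT} and the relation between soft and hard bounds~\cite{baron}.

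The proofs in~\cite{krebbekx} and~\cite{nauta} are the only ones we know of. Both apply the numerical range theory of~\cite{pates} on each horizon, and must then pass to a limit of sets as the horizon grows. The radii are found by a case analysis in~\cite{krebbekx}, and from an inner symbol of the graph of the system in~\cite{nauta}.

In this paper, we prove the formula for every square real rational transfer function without these steps. There are two observations. First, delaying an input does not move the point that it generates. Any two points therefore arise on the same horizon, and an explicit path of inputs shows that the whole hard SRG is convex in the coordinates $(\re z,|z|^2)$. Second, an exponential input can be switched on in such a way that no transient remains after time~$1$, whatever the poles are. This one signal yields both radii. Beyond the basic calculus of transfer functions, we use only Parseval's identity and the separation of a point from a closed convex set in the plane.

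Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} states the formula and its two ingredients. Section~\ref{sec:earlier} compares the argument with earlier ones and credits the ideas it borrows. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}. The appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Conventions}

Closures of subsets of $\C$ are taken in $\C_\infty=\C\cup\{\infty\}$, and $|\infty-\alpha|=\infty$ for $\alpha\in\R$. The Euclidean norm is $|\cdot|$, and RHP means the closed right half-plane $\{s\in\C\mid\re s\ge0\}$. We write $\R^{p\times p}(s)$ for the real rational $p\times p$ matrices, and $RH_\infty$ for those that are proper and have no pole in the RHP. For $H\in\R^{p\times p}(s)$, put
\begin{equation*}
\smax(H)=\sup_\omega\smax(H(j\omega)),\qquad
\smin(H)=\inf_\omega\smin(H(j\omega)).
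\end{equation*}
Here $\omega$ runs over the real numbers for which $j\omega$ is not a pole, and on the right $\smax,\smin$ are the extreme singular values.

\subsection{Signals and Systems}

The space $\Lte^p$ consists of the signals $u:[0,\infty)\to\R^p$ that are square integrable on bounded intervals. For $T>0$, let
\begin{equation*}
\inner{u}{y}_T=\int_0^Tu(t)^\top y(t)\,dt,\qquad \norm{u}_T^2=\inner{u}{u}_T .
\end{equation*}
Let $\mathcal S\subset\Lte^p$ be the subspace of $C^\infty$ signals that vanish near $t=0$, and write $\partial=d/dt$. The \emph{delay} of $u$ by $\tau\ge0$ equals $0$ on $[0,\tau)$ and $u(t-\tau)$ afterwards. A linear system $G$ is \emph{causal} if $\norm{u}_T=0$ implies $\norm{Gu}_T=0$.

\subsection{LTI Systems}

Fix $G\in\R^{p\times p}(s)$, and write $G=N/d$ with a real polynomial matrix $N$ and a nonzero real scalar polynomial~$d$. No coprimeness is required. For $\alpha\in\R$, let $G_\alpha=G-\alpha I$.

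\subsubsection{Inputs and outputs}
Initial conditions are zero throughout. If $G$ is proper, it acts on the input space $\mathcal U=\Lte^p$. If $G$ is improper, it is not defined on all of $\Lte^p$, and we take $\mathcal U=\mathcal S$. In both cases, the response to $u\in\mathcal S$ is the unique $y\in\mathcal S$ with $d(\partial)y=N(\partial)u$. In particular,
\begin{equation}\label{eq:image}
u=d(\partial)w,\ w\in\mathcal S\quad\Longrightarrow\quad Gu=N(\partial)w .
\end{equation}
The map $G:\mathcal U\to\Lte^p$ is linear and causal, and it commutes with delays. Products of transfer functions act as compositions. This holds on $\mathcal S$ in general, and on $\Lte^p$ when the factors are proper.

If $H\in RH_\infty$, then Parseval's identity, applied to the input set to zero after time $T$, gives the standard bound~\cite{desoer}
\begin{equation}\label{eq:parseval}
\norm{Hu}_T\le\smax(H)\norm{u}_T,\qquad u\in\Lte^p,\ T>0 .
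\end{equation}

\subsubsection{Poles and zeros}
Transmission zeros are meant in the Smith--McMillan sense. If $H$ is invertible as a rational matrix, they are thus the finite poles of $H^{-1}$~\cite{hespanha}. We call $H$ \emph{minimum phase} if it has no zero in the RHP.

\subsection{Scaled Relative Graphs}

Each $u\in\mathcal U$ and $T>0$ with $\norm{u}_T>0$ \emph{generate} the conjugate pair of points $z$ determined by
\begin{equation}\label{eq:point}
\phi(z):=(\re z,\,|z|^2)=\frac{\big(\inner{u}{Gu}_T,\ \norm{Gu}_T^2\big)}{\norm{u}_T^2}.
\end{equation}
These points have modulus $\norm{Gu}_T/\norm{u}_T$ and, if nonzero, argument plus or minus the angle between $u$ and $Gu$ on $[0,T]$. The hard SRG, denoted $\SRGe(G)$, is the set of all generated points. This is the definition used in~\cite{krebbekx}, because by linearity an increment between two trajectories is itself a trajectory. Expanding $|z-\alpha|^2$ and using~\eqref{eq:point} gives
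\begin{equation}\label{eq:distance}
|z-\alpha|=\norm{G_\alpha u}_T/\norm{u}_T,\qquad\alpha\in\R .
\end{equation}

\section{The Hard SRG of Square LTI Systems}\label{sec:main}

\subsection{The Annuli}

For $\alpha\in\R$, the radii given in~\cite{krebbekx} are
\begin{align}
R_\alpha&=\begin{cases}\smax(G_\alpha)&\text{if }G\in RH_\infty,\\ \infty&\text{otherwise,}\end{cases}\label{eq:R}\\
r_\alpha&=\begin{cases}\smin(G_\alpha)&\text{if }G_\alpha\text{ is minimum phase},\\ 0&\text{otherwise.}\end{cases}\label{eq:r}
\end{align}
It is convenient to restate~\eqref{eq:r} as
\begin{equation}\label{eq:rinv}
r_\alpha=\begin{cases}1/\smax(G_\alpha^{-1})&\text{if }G_\alpha^{-1}\text{ exists and is in }RH_\infty,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, both formulas give $0$ if $G_\alpha$ is singular. Otherwise $\smin(G_\alpha)=1/\smax(G_\alpha^{-1})$, and minimum phase means that $G_\alpha^{-1}$ has no RHP pole. Such an inverse is either in $RH_\infty$ or improper. In the latter case $\smax(G_\alpha^{-1})=\infty$, and both formulas again give $0$.

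\subsection{Identifying the Radii}

The first ingredient says that no annulus with these radii can be made thinner.

\begin{proposition}\label{prop:radii}
For every $G\in\R^{p\times p}(s)$ and $\alpha\in\R$,
\begin{equation*}
\inf_{z\in\SRGe(G)}|z-\alpha|=r_\alpha,\qquad
\sup_{z\in\SRGe(G)}|z-\alpha|=R_\alpha .
\end{equation*}
\end{proposition}

\subsection{Convexity over All Horizons}

The map $\phi$ sends circles centered on the real axis into straight lines. The second ingredient will therefore let us separate points from the hard SRG by such circles.

\begin{proposition}\label{prop:convex}
For every $G\in\R^{p\times p}(s)$, the set $W=\phi(\SRGe(G))$ is a convex subset of $\R^2$.
\end{proposition}

\subsection{The Annulus Formula}

Together, the two propositions give the main theorem of~\cite{krebbekx}.

\begin{theorem}\label{thm:main}
Let $G\in\R^{p\times p}(s)$, with inputs in $\Lte^p$ if $G$ is proper and in $\mathcal S$ otherwise. With the radii~\eqref{eq:R} and~\eqref{eq:r},
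\begin{equation}\label{eq:main}
\cl\SRGe(G)=\bigcap_{\alpha\in\R}\{z\in\C_\infty\mid r_\alpha\le|z-\alpha|\le R_\alpha\}.
\end{equation}
\end{theorem}

All three statements are proved in the appendix.

In~\cite{krebbekx}, an SRG is identified with its closure, and we have only made this explicit. The annuli are written there as differences of closed disks. Their inner circles have to be retained, as in~\cite{pates,nauta}, since otherwise the formula would give the empty set for $G=I$.

\section{Connection to Earlier Proofs}\label{sec:earlier}

Like the earlier proofs, ours combines a convexity statement with a gain computation. Both parts become shorter.

\subsection{Convexity and the Horizon}

The proof in~\cite{krebbekx} imports from~\cite{pates} the annulus description of the SRG on each fixed horizon. That description rests on the Beltrami--Klein map, the Toeplitz--Hausdorff theorem, and a further theorem for real Hilbert spaces. A union over $T$ is then exchanged with an intersection over $\alpha$. The reason given in the November 2025 version is that each finite-horizon annulus lies in the limiting one, which by itself yields only one inclusion. In~\cite{nauta}, convexity is extended to closed operators, and the limit is handled by a theorem on monotone sequences of such operators.

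Proposition~\ref{prop:convex} treats the union over $T$ directly, so there is nothing to exchange. Its proof takes place in the span of three real signals. Completeness, closedness and complexification of operators play no role in it.

On a fixed horizon, Proposition~\ref{prop:convex} is an instance of Brickman's theorem on pairs of real quadratic forms~\cite{brickman}. We prove what we need rather than quote it. The method of connecting two vectors within a level set goes back to Hausdorff~\cite{hausdorff}, and elementary treatments of the real case appear in~\cite{martinez,leep}. The coordinates $\phi$ are those of the parabolic model that Lakos uses for the conformal range~\cite{lakos}.

\subsection{The Radii}

The radii are derived in~\cite{krebbekx} by distinguishing proper from improper, stable from unstable, singular from invertible, and minimum-phase from non-minimum-phase systems. We keep from there the idea of bounding the inner radius through $G_\alpha^{-1}$.

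Growing exponentials already serve as test inputs in~\cite[Thm.~4]{nauta}. That argument needs an inner irreducible symbol of the graph, an extension to exponentially weighted spaces, and a Hardy space estimate of the transient. In return, it covers irrational systems, which we do not. We instead feed a cut-off exponential into the image representation~\eqref{eq:image}, a device from the behavioral theory of quadratic differential forms~\cite{willems}. There is then no transient to estimate, and the single inequality~\eqref{eq:test} proves that both radii are sharp in all of the above cases.

\section{Examples}\label{sec:examples}

\subsection{SISO Examples}

For $G=1/s$, we have $R_\alpha=\infty$ and $r_\alpha=\max\{-\alpha,0\}$, so~\eqref{eq:main} is the RHP together with $\infty$. The origin is not a generated point, because an input whose integral vanishes on all of $[0,T]$ is zero there. Hence the closure in Theorem~\ref{thm:main} cannot be dropped. The differentiator $G=s$ has the same radii, and thus the same closed hard SRG.

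For $G=1/(s-1)$, again $R_\alpha=\infty$. The inner radius is $\min\{-\alpha,1+\alpha\}$ for $-1<\alpha<0$, and zero otherwise. So~\eqref{eq:main} is the complement of the open disk $|z+\frac12|<\frac12$. This agrees with the energy balance $\inner{u}{y}_T+\norm{y}_T^2=\frac12y(T)^2\ge0$ of $\dot y=y+u$.

\subsection{A MIMO Example}

Let $G=\operatorname{diag}\big(\frac{s-1}{s+1},\frac{s+1}{s-1}\big)$. Then $\det G=1$ and $\smin(G)=1$, but $s=1$ is both a pole and a transmission zero. Hence $r_0=0$. The test inequality~\eqref{eq:test} detects this without special treatment: take $v=(1,0)^\top$ and let $\lambda\to1$.

\section{Conclusion}\label{sec:conclusion}

For square real rational systems, the annulus formula for the closed hard SRG follows from one test signal, one path of inputs and one separating line. Time invariance lets us work on a single horizon, and a scalar common denominator lets us treat all pole locations alike. Non-square and irrational systems are outside the scope of this paper.

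\section*{Appendix: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:radii}]
Call the infimum $m$ and the supremum~$M$. By~\eqref{eq:distance} and causality, these are the best constants in
\begin{equation}\label{eq:gain}
m\norm{u}_T\le\norm{G_\alpha u}_T\le M\norm{u}_T,\qquad u\in\mathcal U,\ T>0,
\end{equation}
where the upper bound is void if $M=\infty$. If $R_\alpha<\infty$, then~\eqref{eq:parseval} with $H=G_\alpha$ gives $M\le R_\alpha$. If $r_\alpha>0$, then~\eqref{eq:rinv} and~\eqref{eq:parseval}, applied to $u=G_\alpha^{-1}(G_\alpha u)$, give $m\ge r_\alpha$. Both inequalities are trivial otherwise.

For the reverse inequalities, note that~\eqref{eq:gain} extends to complex inputs, by squaring it and adding over real and imaginary parts. Take $\lambda$ in the RHP with $d(\lambda)\ne0$, and a unit vector $v\in\C^p$. Let $\chi$ be a smooth real function that is $0$ near $t=0$ and $1$ for $t\ge1$, and set
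\begin{equation*}
w(t)=\chi(t)e^{\lambda t}v/d(\lambda),\qquad u=d(\partial)w .
\end{equation*}
By~\eqref{eq:image}, $G_\alpha u=N(\partial)w-\alpha u$. For $t>1$ we therefore have exactly
\begin{equation*}
u(t)=e^{\lambda t}v,\qquad (G_\alpha u)(t)=e^{\lambda t}G_\alpha(\lambda)v .
\end{equation*}
The interval $[0,1]$ contributes a constant to each squared norm, while $\int_1^T|e^{\lambda t}|^2dt\to\infty$. Hence $\norm{G_\alpha u}_T/\norm{u}_T$ tends to $|G_\alpha(\lambda)v|$ as $T\to\infty$, and
\begin{equation}\label{eq:test}
m\le|G_\alpha(\lambda)v|\le M .
\end{equation}

A rational matrix $H$ whose norm is at most $\gamma<\infty$ at all but finitely many points of the RHP has no pole there or at infinity. Thus $H\in RH_\infty$ and $\smax(H)\le\gamma$. If $M<\infty$, then~\eqref{eq:test} lets us apply this to $H=G_\alpha$ with $\gamma=M$, so $R_\alpha\le M$. If $m>0$, then~\eqref{eq:test} shows that $G_\alpha^{-1}$ exists and lets us apply it to $H=G_\alpha^{-1}$ with $\gamma=1/m$, so $r_\alpha\ge m$ by~\eqref{eq:rinv}. Again, both inequalities are trivial otherwise.
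\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Take two distinct points of $W$, arising from $(u_0,T_0)$ and $(u_1,T_1)$. Delaying an input by $\tau$ and increasing its horizon by $\tau$ leaves~\eqref{eq:point} unchanged. So we may assume $T_0=T_1=T$.

By causality, we can work in the infinite-dimensional real space $V$ of inputs restricted to $[0,T]$. For $0\ne u\in V$, let $\Phi(u)\in W$ be the right-hand side of~\eqref{eq:point}. Since $\Phi$ is invariant under scaling, $u_0$ and $u_1$ are linearly independent. Let $\ell=\{x\in\R^2\mid ax_1+bx_2=c\}$ be the line through $\Phi(u_0)$ and $\Phi(u_1)$. Consider the quadratic form
\begin{equation*}
q(u)=a\inner{u}{Gu}_T+b\norm{Gu}_T^2-c\norm{u}_T^2
\end{equation*}
and its symmetric bilinear form $B$. Then $\Phi(u)\in\ell$ if and only if $q(u)=0$. In particular, $q(u_0)=q(u_1)=0$.

Choose $0\ne h\in V$ satisfying the four linear conditions $\inner{h}{u_i}_T=B(h,u_i)=0$, $i=0,1$. Then $u_0,u_1,h$ are linearly independent, and
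\begin{equation*}
q(\xi_0u_0+\xi_1u_1+\eta h)=2\xi_0\xi_1B(u_0,u_1)+\eta^2q(h).
\end{equation*}
If $q(h)=0$, join $u_0$ to $h$ and then $h$ to $u_1$ by straight segments. If $q(h)\ne0$, replace $u_1$ by $-u_1$ if necessary so that $\kappa:=-2B(u_0,u_1)/q(h)\ge0$, and use the path
\begin{equation*}
(1-\theta)u_0+\theta u_1+\sqrt{\kappa\theta(1-\theta)}\,h,\qquad 0\le\theta\le1 .
\end{equation*}
Either path runs from $u_0$ to $u_1$ through nonzero vectors of $\operatorname{span}\{u_0,u_1,h\}$ at which $q=0$. Along it, $\Phi$ is continuous and takes values in $W\cap\ell$. It therefore covers the segment from $\Phi(u_0)$ to $\Phi(u_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each annulus in~\eqref{eq:main} is closed in $\C_\infty$ and contains $\SRGe(G)$ by Proposition~\ref{prop:radii}. It remains to exclude any given $z_0\notin\cl\SRGe(G)$ by some annulus. If $z_0=\infty$, then $\SRGe(G)$ is bounded, so $R_0<\infty$ by Proposition~\ref{prop:radii}, and $\alpha=0$ works.

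Let $z_0\in\C$. The set $\SRGe(G)$ is symmetric about the real axis, and $\re z+j|\operatorname{Im}z|$ depends continuously on $\phi(z)$. Hence $\phi(z_0)$ is not in the closure of $W$ in $\R^2$. By Proposition~\ref{prop:convex}, a line separates them strictly: there are $a,b,c\in\R$ with
\begin{equation*}
a\re z+b|z|^2\ \ge\ c\ >\ a\re z_0+b|z_0|^2
\end{equation*}
for all $z\in\SRGe(G)$. A small increase of $b$ preserves both inequalities, so we may assume $b\ne0$. Completing the square with $\alpha=-a/(2b)$ gives
\begin{equation*}
b|z-\alpha|^2\ \ge\ c+b\alpha^2\ >\ b|z_0-\alpha|^2 .
\end{equation*}
Now take the infimum over $z$ and use Proposition~\ref{prop:radii}. We obtain $r_\alpha>|z_0-\alpha|$ if $b>0$, and $R_\alpha<|z_0-\alpha|$ if $b<0$. In both cases, the annulus centered at $\alpha$ excludes $z_0$.
\end{proof}

\end{document}
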